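# Accurate Inference in Deep Belief Networks up to the Message Passing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study layered belief networks of any fixed depth, with order $N$ binary nodes per layer, Gaussian weights of order $1/\sqrt N$, and evidence on order $N$ nodes. In these networks the weighted sums do not concentrate, and the evidence has exponentially small probability. We give a randomized polynomial-time algorithm that computes this probability, and the posterior probability of every node, with relative error $N^{-k}$ for any fixed $k$. It succeeds with high probability on evidence drawn from the network, provided that message passing is stable and predicts single nodes optimally to leading order. Where message passing is stable but not optimal, inference is conjectured to be intractable. The transfer functions need not be monotonic, and the message passing fixed point need not be unique. We do require an arbitrarily small, fixed amount of Gaussian noise in each weighted sum.

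## 1 Introduction

Inference in belief networks is NP-hard even to approximate [9], and dense networks defeat the exact algorithms that rely on sparsity. Kearns and Saul [14, 15] showed that density can itself be exploited. With $N$ parents per node and weights of order $1/N$, the weighted sums concentrate, and the probability of a fixed number of findings can be bracketed with vanishing error. They noted that their rates do not cover posterior probabilities, and that weights of order $1/\sqrt N$ give a different limit.

In that limit every weighted sum keeps fluctuations of order one. Mean field and Gaussian field methods [26, 2] give approximations without accuracy guarantees. For random weights there is now an asymptotic theory, built on multi-layer approximate message passing [20, 25] and on formulas for the limiting entropy [3, 11, 8]. This theory determines the probability of the evidence only to within a factor $e^{o(N)}$.

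Here we show that **whenever message passing is stable and optimal to leading order, inference with inverse-polynomial relative error takes polynomial time, at any depth.** We also give a finite-dimensional test for the hypothesis. It shows, for example, that for any strength of the weights one can handle a constant fraction of observed nodes.

The closest earlier results concern sampling. Montanari and Wu [22] sample posteriors of linear and spiked models in normalized Wasserstein distance. Total variation guarantees are known for spin glasses [13, 17] and for $\mathbb Z_2$ synchronization [18, 24], and general criteria cover weak interactions [1]. We know of no comparable guarantee for strongly coupled networks with intermediate layers. Moreover, samplers that reveal the configuration gradually are predicted to fail if a phase transition occurs along the way [12]. Our hypothesis concerns only the given amount of evidence.

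The algorithm first multiplies the weight matrices by $O(\log N)$ adaptively chosen vectors. It then damps the unexamined part of each matrix by a factor $\beta$, solves the damped problem for several small $\beta$, and extrapolates to $\beta=1$. Several tools are borrowed: orthogonalized message passing [23], Bolthausen's conditional second moment method [7], tilting for low-rank interactions [16], the decomposition of Bauerschmidt and Bodineau [5], and Barvinok's analytic continuation [4], which was combined with second moments in [6].

The paper is organized as follows. Section 2 gives definitions, and Section 3 analyzes the message passing stage. Section 4 states and proves the main theorem. Section 5 verifies its hypotheses in explicit cases, and Section 6 discusses limitations.

## 2 Definitions and Preliminaries

**Definition 1** *A* **transfer function** *is a measurable map $f:\mathbb R\to(0,1)$ such that, writing $f(1|z)=f(z)$ and $f(-1|z)=1-f(z)$, we have $f(x|z')\le e^{C(1+|z-z'|)}f(x|z)$ for some constant $C$.*

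Examples are sigmoids with any gain and threshold, and all functions bounded away from 0 and 1.

**Definition 2** *A* **random layered network** *has layers $\ell=0,\dots,L$ with $N_\ell=\alpha_\ell N$ nodes, transfer functions $f_\ell$, and a noise level $\Delta>0$. For $\ell\ge1$, the $N_\ell\times N_{\ell-1}$ matrix $W^\ell$ has independent $\mathcal N(0,1/N)$ entries. A configuration $\theta=(z,x)$ is generated by*
$$z^\ell=W^\ell x^{\ell-1}+\mathcal N(0,\Delta I),\qquad x_i^\ell\sim f_\ell(\cdot|z_i^\ell),\tag{1}$$
*with the first term absent for $\ell=0$. Evidence $e$ of* **pattern** *$\nu\in[0,1]^{L+1}$ consists of the values $x^\ell_i$ on a fixed set of $\nu_\ell N_\ell+o(N)$ nodes in each layer.*

Let $\mathbf P$ be the joint law, and let $Z=\mathbf{Pr}[e|W]$. Put $\rho_\ell=\alpha_{\ell-1}+\Delta$, with $\alpha_{-1}=0$. Since $|x^{\ell-1}|$ is constant, the pairs $(z_i^\ell,x_i^\ell)$ are mutually independent when $W$ is averaged out, and $z_i^\ell\sim\mathcal N(0,\rho_\ell)$.

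We write $\gamma_v$ for the density of $\mathcal N(0,vI)$ on the space in question, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Constants $c,C$ do not depend on $N$, and $\tilde O$ hides powers of $\log N$. For vectors, error terms refer to the norm. A probability is *negligible* if it is $N^{-\omega(1)}$. The concentration inequalities we use are standard [27]. Running times count real arithmetic operations. Diagonalizing a matrix is treated as a primitive, as is evaluating, integrating or sampling a one-dimensional density built from $f_\ell$ and the exponential of a quadratic.

Message passing is described by a problem about a single node of layer $\ell$. Let $\omega(\cdot)$ and $B(\cdot)$ be independent Brownian motions. Set $z=\omega(\rho_\ell)$, $x\sim f_\ell(\cdot|z)$ and $h(a)=ax+B(a)$. We are shown $\omega=\omega(q_\ell)$ and $h=h(a_{\ell+1})$, where $q_0=a_{L+1}=0$. With probability $\nu_\ell$ we are also shown $x$. With $\tau=\rho_\ell-q_\ell$, the conditional law of the node is
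$$\mu(z,x)=e^{-\phi}f_\ell(x|z)\,\gamma_\tau(z-\omega)\,e^{hx-a_{\ell+1}/2},\tag{2}$$
restricted to the observed value if there is one. Here $\phi$ normalizes.

Each matrix $W^\ell$ has two *ports*. A port $p$ has a field $h_p$, a clock $s_p$ and a target $y_p$:

- The *parent port* lies on layer $\ell-1$, with field $h$, clock $a_\ell$ and target $x$.
- The *child port* lies on layer $\ell$, with field $\omega$, clock $q_\ell$ and target $y=(z-\omega)/\tau$.

Let $\bar p$ be the other port of the same matrix, and let $\alpha_p$ be the value of $\alpha$ on the layer of $p$. Subscripts on $\phi$ denote derivatives in the fields. Then $m_p:=\mathbf E_\mu y_p=\phi_p$. Also $\mathrm{Cov}_\mu(y_p,y_{p'})=\phi_{pp'}$, with $1/\tau$ added when $p=p'$ is a child port.

We restrict clocks to the range $\tau\ge\Delta/2$, $a\le C$, with $C$ large. By Definition 1, $z-\omega$ is then uniformly sub-Gaussian under $\mu$, so each derivative of $\phi$ is bounded. The function $e^\phi$ solves the backward heat equation in each field and its clock. By Itô's formula, $m_p$ is a martingale in each clock, and
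$$\frac{\partial\,\mathbf E\phi}{\partial s_p}=\tfrac12\mathbf Em_p^2,\qquad \frac{\partial\,\mathbf Em_p^2}{\partial s_{p'}}=\mathbf E\phi_{pp'}^2.\tag{3}$$

The *state evolution* map is $\mathcal T(s)_{\bar p}=\alpha_p\mathbf Em_p^2$. Its Jacobian is $J=SH$, where $S$ exchanges $p$ with $\bar p$, and $H_{pp'}=\alpha_p\mathbf E\phi_{pp'}^2$ for ports on a common layer and is zero otherwise. Thus $\mathcal T$ is monotone and has a least fixed point $s^*$. At $s^*$, define
$$\Phi(\nu)=\sum_\ell\alpha_\ell\mathbf E\phi-\tfrac12\sum_\ell q_\ell a_\ell,\qquad \mathsf h_\ell(\nu)=\mathbf E[-\log\mu(x)\mid x\text{ unobserved}].\tag{4}$$

**Definition 3** *The pattern $\nu$ is* **stable** *if $J(s^*)$ has spectral radius less than 1. Message passing is* **optimal** *at $\nu$ if, for every layer with $\nu_\ell<1$,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{N\to\infty}\ \mathrm{Ent}(x_i^\ell\mid W,e^\epsilon)\ \ge\ \mathsf h_\ell(\nu).$$
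*Here $e^\epsilon$ has pattern $\nu^\epsilon=\nu+\epsilon(\mathbf 1-\nu)$, node $i$ is unobserved, and $\mathrm{Ent}$ is conditional entropy.*

Optimality says that no predictor, whatever its running time, has smaller limiting log-loss than message passing, even with a vanishing fraction of extra evidence. For a stable pattern we fix a positive vector $v$ with $J(s^*)v<v$.

## 3 A Message Passing Procedure

This section assumes only that $\nu$ is stable.

For each port we keep a vector of fields $h_p$, a clock $s_p$, a subspace with orthogonal projection $P_p$, and a vector $\bar y_p$ in that subspace. All start at zero. Equation (2) defines a product measure $\mu$ on configurations, and vectors $y_p,m_p$. Put $w_p=P_p^\perp m_p$. Let $W_p$ be $W^\ell$ at a parent port and its transpose at a child port.

While some $|w_p|>N^{1/5}$, we take a *step* at the port with the largest $|w_p|$. Set $u=w_p/|w_p|$, $b=\lceil|w_p|\rceil$ and $\delta=b^2/N$. With a dot denoting the change during the step, the update is
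$$\dot h_{\bar p}=bP_{\bar p}^\perp W_pu+\delta\bar y_{\bar p}+\sqrt{\delta\kappa}\,P_{\bar p}G,\qquad\dot s_{\bar p}=\delta,\qquad\dot{\bar y}_p=bu,\tag{5}$$
and $u$ joins the subspace of $p$. Here $G$ is a fresh standard Gaussian vector. The factor $\kappa$ is $1-\delta/\tau$ if $\bar p$ is a child port, and 1 otherwise. The run fails if a clock would leave its range, if some $\|W_pP_p\|>C$, or after $C\log N$ steps. By induction,
$$|\bar y_p|^2=Ns_{\bar p},\qquad P_{\bar p}^\perp h_{\bar p}=P_{\bar p}^\perp W_p\bar y_p.\tag{6}$$

The *history* consists of $e$ and the successive fields. It determines every $W_pP_p$.

When discussing one matrix we drop $\ell$. We write $P_U,\bar x$ for its parent port and $P_V,\bar y$ for its child port, so that $x$ refers to the parent layer and $z$ to the child layer. Define
$$\tilde W=P_V^\perp WP_U^\perp,\qquad\zeta=P_V^\perp(z-WP_Ux),\qquad\sigma^2=\rho-|P_Ux|^2/N\ \ge\Delta.$$

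Given $\theta$ and the history, $\tilde W$ is a Gaussian matrix conditioned on the observation $\zeta=\tilde Wx+\text{noise}$. Let $\tilde y_p$ be $P_U^\perp x$ at the parent port and $\zeta/\sigma^2$ at the child port, and put $\xi=\langle u,\tilde y_p\rangle$. Gaussian conditioning gives
$$\dot h_{\bar p}=\frac{b\xi}N\tilde y_{\bar p}+\delta\bar y_{\bar p}+\sqrt\delta\,\Sigma^{1/2}G,\tag{7}$$
for another standard Gaussian $G$. If $p$ is a parent port, $\Sigma=(1-\frac{\xi^2}{N\sigma^2})P_V^\perp+\kappa P_V$. Otherwise $\Sigma=I-\tilde y_{\bar p}\tilde y_{\bar p}^T/(N\sigma^2)$. We call $|\xi-b|$ the *miss* of the step.

We compare $\mathbf P$ with an ideal law $\mathbf P^*$, under which $\theta$ has the same distribution but the increments are
$$\dot h^*_{\bar p}=\delta y_{\bar p}+\sqrt{\delta\kappa}\,G.\tag{8}$$
These are the increments of the single-node processes of Section 2. So under $\mathbf P^*$, the law of $\theta$ given the history is exactly $\mu$.

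**Lemma 1** *Fix $N^{1/400}\le\Lambda\le N^{1/300}$, and halt the run just before the first miss exceeding $\Lambda$. Except with negligible probability, up to the halt,*
$$P_py_p=\bar y_p+\tilde O(\Lambda),\qquad\tilde y_p=P_p^\perp y_p+\tilde O(\Lambda),\qquad\sigma^2=\tau+\tilde O(\Lambda/\sqrt N).\tag{9}$$
*Moreover, any event of the halted run with $\mathbf P^*$-probability at most $\exp(-\Lambda^2\log^4N)$ has negligible $\mathbf P$-probability.*

**Proof:** Halt also if $|P_{\bar p}G|>\log N$ in (5), which has negligible probability, or if some $|y_p|>C\sqrt N$.

The coordinates of $P_Ux-\bar x$ are signed misses, so its norm is $O(\Lambda\sqrt{\log N})$. By (6), $\zeta=P_V^\perp(\tau y-W(P_Ux-\bar x))$. These facts give the last two relations. The vector $\tau(P_Vy-\bar y)$ changes only by the noise term at a parent step. At a child step it gains the coordinate $\tau(\langle u,y\rangle-b)$. Its norm is therefore $O(\Lambda\log N)$.

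Now divide (7) and (8) by $\sqrt{\delta\kappa}$. The means differ by a vector $g=O(\Lambda\log N)$. The covariance $\Sigma'=\Sigma/\kappa$ has spectrum in $[c,3/2]$ and Frobenius distance $O(\Lambda\log N)$ from $I$. The likelihood ratio of the step has conditional second moment
$$\det(I-(\Sigma'-I)^2)^{-1/2}\exp\big(g^T(2I-\Sigma')^{-1}g\big).$$
For the whole run the second moment is thus at most $\exp O(\Lambda^2\log^3N)$. Cauchy–Schwarz gives the last claim. It also removes the halt on $|y_p|$, which has $\mathbf P^*$-probability at most $e^{-cN}$. □

The lemma transfers two kinds of estimate to $\mathbf P$.

*Conditional estimates.* Under $\mathbf P^*$ the nodes are independent given the history. So for any of polynomially many unit vectors determined by the history, the inner products with $y_p-m_p$ and with the next $\dot m_p$ are $\tilde O(\Lambda)$. In particular, $P_pm_p=\bar y_p+\tilde O(\Lambda)$. Just after a step at $p$ we have $P_pm_p=m_p$, a vector with bounded coordinates. Hence at all times
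$$w_p=(\text{a vector with bounded coordinates})+\tilde O(\Lambda).\tag{10}$$

*Uniform estimates.* Clocks are multiples of $1/N$, so we may take a union bound over their values. By Bernstein's inequality, the sum over a layer of a fixed sub-exponential function of the node differs from its mean by $\sqrt N\,\tilde O(\Lambda)$. Similarly, $|\dot m_p|^2$ differs from its mean by $b\,\tilde O(\Lambda)$. We also have $\sum_iy_i^8=O(N)$. All means here use the actual fractions of observed nodes.

Applied at every step, these estimates would let the misses grow exponentially. The next lemma shows that stability prevents this.

**Lemma 2** *Except with negligible probability, the run ends without failure, its final clocks are $s^*+o(1)$, and all misses are at most $N^{1/300}$.*

**Proof:** Consider the run halted at a level $\Lambda$ as in Lemma 1.

*Convergence.* By (6), $|w_p|^2/N=\mathcal T(s)_{\bar p}-s_{\bar p}+o(1)$. A step therefore replaces $s_{\bar p}$ by $\mathcal T(s)_{\bar p}+o(1)$. For small fixed $\epsilon$ we have $\mathcal T(s^*+\epsilon v)<s^*+\epsilon v$, so monotonicity gives $s\le s^*+o(1)$ throughout.

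Clocks are bounded, so within boundedly many steps all $|w_p|^2/N$ fall below any given constant. Then $s$ is nearly a fixed point. By compactness it is near $s^*$, where it stays.

A step at $p$ sets $w_p=0$. For $p'\ne p$, it increases $|w_{p'}|^2$ by
$$b^2\big(H_{p'\bar p}(s)+O(\delta)\big)+b\,\tilde O(\Lambda).\tag{11}$$
Since $\sum_{p'}v_{p'}H_{p'\bar p}=(Jv)_p<v_p$, the sum $\sum_pv_p|w_p|^2$ falls by a constant factor. So the $j$th step has $\delta\le Ce^{-cj}$, and the run does not fail.

*A recursion for the misses.* Put $E_p=\langle w_p,\tilde y_p-w_p\rangle$, so that the miss at $p$ is $|E_p|/|w_p|+O(1)$. The conditional estimates give
$$|E_p|\le|w_p|\,\tilde O(\Lambda).\tag{12}$$
Let $\varepsilon$ stand for any quantity at most $e^{-c\sqrt{\log N}}$. After $\sqrt{\log N}$ steps we have $\delta\le\varepsilon$. We claim that from then on, for $p'\ne p$,
$$\dot E_{p'}=H_{p'\bar p}(s)E_p+O(\varepsilon\Lambda b).\tag{13}$$

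Only ports $p'$ on the layer of $\bar p$ are affected. Drop the index $p'$, and write $E=\langle w,y-m\rangle+\langle w,d\rangle$, where $d=\tilde y-P^\perp y=\tilde O(\Lambda)$. Use the same $G$ in (7) and (8), and mark the results of the ideal step by stars. Since $\tilde y_{\bar p}=y_{\bar p}-m_{\bar p}+O(b)$,
$$\dot h_{\bar p}-\dot h_{\bar p}^*=\frac{E_p}N(y_{\bar p}-m_{\bar p})+O(\varepsilon\Lambda\sqrt\delta).\tag{14}$$
Up to $O(\varepsilon\Lambda b)$, the change in $\langle w,y-m\rangle$ is therefore
$$\big[\langle w+\dot m^*,y^*-m^*\rangle-\langle w,y-m\rangle\big]+\langle\dot m-\dot m^*,y-m\rangle.\tag{15}$$

Given $\theta$ and the history, the bracket is a sum of independent functions of the $G_i$. Let $n_i=(1+|w_i|)(1+y_i^2+y_{\bar p,i}^2)$. The $i$th term is at most $C\sqrt\delta\,n_i(1+G_i^2)$ in size, so the sum is within $\tilde O(b)$ of its mean over $G$. The mean of the $i$th term is at most $C\delta n_i$ in size. It averages to zero under $\mu$, because $m^*$ is the posterior mean of $y^*$. By Bernstein's inequality and Lemma 1, these means sum to $\delta\sqrt N\,\tilde O(\Lambda)$. So the bracket is $O(\varepsilon\Lambda b)$.

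By (14), Taylor's formula and the uniform estimates, the last term of (15) is
$$E_p\,\alpha_{p'}\mathbf E\big[\phi_{p'\bar p}\,\mathrm{Cov}_\mu(y_{p'},y_{\bar p})\big]+O(\varepsilon\Lambda b).$$

It remains to treat $\langle w,d\rangle$. We have $\dot m=\sqrt\delta\,\phi_{p'\bar p}G+O(\varepsilon b)$, with the product taken coordinatewise. As $d$ is independent of $G$, we get $\langle\dot m,d\rangle=O(\varepsilon\Lambda b)$. The vector $d$ changes only when $p'=\bar p$ is a child port. In that case, with $+$ marking new values,
$$\dot{\tilde y}=-\frac{\xi P^\perp G}{\sigma\sigma_+\sqrt N},\qquad\dot y^*=-\frac{bG}{\sqrt{\tau\tau_+N}},\qquad\text{so}\qquad\dot d=-\frac{\xi-b}{\tau\sqrt N}P^\perp G+O(\varepsilon\Lambda).$$
Hence $\langle w+\dot m,\dot d\rangle=-E_p\,\alpha_{p'}\mathbf E\phi_{\bar p\bar p}/\tau+O(\varepsilon\Lambda b)$. This cancels the extra $1/\tau$ in the covariance, and proves (13).

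*Epochs.* Let each of the first $\sqrt{\log N}$ steps be an epoch. A later epoch defines $B$ by $\max_p|w_p|=B\exp((\log N)^{1/3})$ at its start, and lasts while $\max_p|w_p|\ge B\log N$. There are $O((\log N)^{2/3})$ epochs.

Suppose the misses before an epoch are at most $\Lambda_0$. We show that those within it are at most $\Lambda=\Lambda_0\log^{C}N$, for a large fixed $C$. For a single step this is (12). For a later epoch, consider
$$\Psi=\sum_p\frac{v_pE_p^2}{|w_p|^2+B^2},$$
which starts at $\tilde O(\Lambda_0^2)$ by (12). Cauchy–Schwarz gives
$$\frac{(E_{p'}+H_{p'\bar p}E_p)^2}{|w_{p'}|^2+B^2+H_{p'\bar p}|w_p|^2}\le\frac{E_{p'}^2}{|w_{p'}|^2+B^2}+H_{p'\bar p}\frac{E_p^2}{|w_p|^2}.$$
By (11), (13) and $Jv<v$, each step takes $\Psi$ to at most $(1+\varepsilon)\Psi+\varepsilon\Lambda^2$. The next miss is $O(1+\sqrt\Psi)$, so by induction it stays below $\Lambda$.

Starting from $\Lambda_0=N^{1/400}$, all misses are at most $N^{1/400+o(1)}$. □

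We now describe the network that remains when the run ends. For each matrix, define
$$T_1=P_Ux-\bar x,\qquad T_2=P_Vy-\bar y,\qquad T_3=P_V(z-Wx)-\Delta\bar y,$$
$$T_4=P_U(W^Ty+a\bar x-h),\qquad T_5=(|y|^2-N_\ell/\tau)/\sqrt N.$$
Together these form a statistic $T(\theta)$ of dimension $O(\log N)$, whose definition depends only on the history. Put $R=N^{1/100}$. Let $\mathcal B$ be the set of configurations that agree with $e$ and satisfy:

- $|T|\le R$;
- $|\langle m_p-\bar y_p,y_p-m_p\rangle|\le N^{2/5}$ at every port;
- in every layer, $\sum_i-\log\mu(x_i)$ exceeds its $\mu$-mean by at most $N^{2/3}$.

For $|\beta|\le1$, let $D_\beta(\theta)$ be the density of $\theta$ given $W$, with each factor $\gamma_\Delta(z-Wx)$ replaced by
$$\gamma_\Delta(P_V(z-Wx))\;\gamma_{\sigma_\beta^2}(\zeta-\beta\tilde Wx),\qquad\sigma_\beta^2=\beta^2\Delta+(1-\beta^2)\sigma^2.\tag{16}$$
Thus $D_1$ is the true density, and $D_0$ is its average over a fresh $\tilde W$. Integrals below run over configurations that agree with $e$.

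**Theorem 3** *There is a set of* **typical** *histories such that, except with negligible probability, the history is typical and $\theta\in\mathcal B$. Every typical history has the following properties.*

*(a) The clocks are $s^*+o(1)$, the fields are $O(\sqrt N)$, $|m_p-\bar y_p|\le2N^{1/5}$, and $|\mathbf E_\mu T|\le R$. The layer averages of $\phi$, of $\mathrm{Cov}_\mu(y_p,y_{p'})^2$ and of the $\mu$-entropy of $x_i$ are within $o(1)$ of their single-node values.*

*(b) In polynomial time one can compute a number $\hat Z$ and a representation*
$$\mathbf 1_{\mathcal B}D_0=\hat Z\int\chi_t\,\mu_t\,\pi(dt),\qquad0\le\chi_t\le N^C\mathbf 1_{\mathcal B},$$
*in which the distribution $\pi$ can be sampled and $\chi_t$ can be evaluated. The product measure $\mu_t$ tilts node $i$ of $\mu$ by $\exp(\lambda_{i1}x_i+\lambda_{i2}y_i+\lambda_{i3}y_i^2)$, where $\max_i|\lambda_i|=o(1)$ and $\sum_i|\lambda_i|^2=\tilde O(R^2)$.*

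*(c) $\hat Z\le N^C\int D_0$, and $\log\hat Z=N\Phi(\nu)+o(N)$.*

**Proof:** Take $\Lambda=N^{1/300}$. We first show that $T=\tilde O(\Lambda)$. For $T_1$ and $T_2$ this is (9), and for $T_5$ it is a uniform estimate. At a child step, $\langle u,z-Wx\rangle$ is conditionally Gaussian with mean $\Delta\xi$ and variance at most $\Delta$. This bounds $T_3$.

For $T_4$, let $u,b$ belong to a parent step, and use primes for values just before it. By (5), (6) and (9), up to errors $\tilde O(\Lambda)$,
$$\langle u,h\rangle=\langle Wu,\bar y'\rangle+(a-a')b,\qquad\langle Wu,y\rangle=\langle Wu,\bar y'\rangle-a'b+\langle\dot\omega,y\rangle/b.$$
A Brownian increment is independent of later ones, so a union bound over clocks gives $\langle\dot\omega,y\rangle=b\,\tilde O(\Lambda)$. Hence $\langle u,T_4\rangle=\tilde O(\Lambda)$. The other conditions defining $\mathcal B$, and part (a), follow from Lemma 2 and the two kinds of estimate.

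By (10), each direction $u$ has coordinates at most $N^{-0.19}$ in size. So does $W_pu$, since it differs from $\dot h_{\bar p}/b$ by a vector of bounded norm in the span of $O(\log N)$ such directions, and $\|\dot h_{\bar p}\|_\infty=\sqrt\delta\,\tilde O(\Lambda)$. We include these bounds, and the bound on the noise terms, in the definition of typical. Then $\langle\lambda,T\rangle$ is a constant plus a sum of node terms as in (b), with $\sum_i|\lambda_i|^2\le C|\lambda|^2$ and $\max_i|\lambda_i|\le N^{-0.18}|\lambda|$. Let $T_0$ and $\Sigma_0$ be the mean and covariance of $T$ under $\mu$. It follows that $\|\Sigma_0\|\le C$, and for $|\lambda|\le R\log N$,
$$\log\mathbf E_\mu e^{\langle\lambda,T\rangle}=\langle\lambda,T_0\rangle+\tfrac12\lambda^T\Sigma_0\lambda+o(1).\tag{17}$$

Next write $D_0=e^{\sum_i\phi+F}\mu$. Up to $O(\log N)$, each matrix contributes to $F$ the amount
$$-\frac{|\Delta\bar y+T_3|^2}{2\Delta}-\frac{|\zeta|^2}{2\sigma^2}-\frac{N_\ell}2\log\frac{\sigma^2}\tau+\frac\tau2|y|^2-\langle h,x\rangle+\frac{aN_{\ell-1}}2.$$
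By (6),
$$\sigma^2=\tau-\frac{2\langle\bar x,T_1\rangle+|T_1|^2}N,\qquad\zeta=P_V^\perp(\tau y-WT_1),$$
$$\langle h,x\rangle=\langle h-W^T\bar y,\bar x+T_1\rangle+\langle\bar y,\ \omega+(\tau-\Delta)\bar y+\tau T_2-T_3\rangle.$$
So the contribution is $N$ times a function of $T/\sqrt N$ whose second and third derivatives are bounded near zero.

The linear terms in $T_2$, $T_3$ and $T_5$ cancel. Those in $T_1$ combine to $\langle W^Ty+a\bar x-h,T_1\rangle=\langle T_4,T_1\rangle$, which is of second order. The constant term is $Nqa/2-\langle h-W^T\bar y,\bar x\rangle-\langle\bar y,\omega\rangle$. By (5) and (6), the sum of these two inner products changes in each step by the change in $Nqa$, up to $\tilde O(\sqrt N)$. Therefore, for $|T|\le R\log N$,
$$F=F_0+\tfrac12T^TMT+O(\log N),\qquad F_0=-\tfrac N2\sum_\ell q_\ell a_\ell+o(N),$$
where $F_0$ and $M$ are explicit and $\|M\|\le C$.

Put $C_1=\|M\|+1$, $A=C_1I-M$ and $Q_t(T)=\frac12T^TMT-\frac{C_1}2|T-t|^2$. Define
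$$\lambda=(A^{-1}+\Sigma_0)^{-1}(C_1A^{-1}t-T_0),\qquad\bar T=T_0+\Sigma_0\lambda,$$
so that $\lambda=\nabla Q_t(\bar T)$ and $|\lambda|\le C(|t|+R)$. Let $\mu_t\propto e^{\langle\lambda,T\rangle}\mu$, and let $\psi(t)=Q_t(\bar T)-\frac12\lambda^T\Sigma_0\lambda$, a quadratic in $t$. Let $\mathcal C$ be the centered cube of side $4R$ aligned with the principal axes of $\psi$. For $t\in\mathcal C$, (17) gives
$$e^{Q_t(T)}\mu=e^{\psi(t)+o(1)}\,e^{-\frac12(T-\bar T)^TA(T-\bar T)}\,\mu_t.\tag{18}$$

Set $\hat Z=e^{\sum_i\phi+F_0}\int_{\mathcal C}e^\psi$, and let $\pi\propto e^\psi$ on $\mathcal C$. Both factor over the principal axes. The integral $\int_{\mathcal C}e^{-C_1|T-t|^2/2}dt$ is always at most $N^C$, and is at least $N^{-C}$ when $|T|\le R$. Integrating (18) over $t$ gives (b).

Finally, with $\mu_t$-probability at least $1/2$ we have $|T-\bar T|^2\le C\log N$. Integrating (18) over this event gives $\int D_0\ge N^{-C}\hat Z$. The value of $\log\hat Z$ follows from (a) and $\psi=\tilde O(R^2)$. □

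## 4 Estimates of Marginal and Posterior Probabilities

**Theorem 4** *Suppose that $\nu$ is stable and that message passing is optimal at $\nu$. For every $k>0$ there is a randomized polynomial-time algorithm that, given $W$ and evidence $e$ of pattern $\nu$, estimates $\mathbf{Pr}[e|W]$ and all the probabilities $\mathbf{Pr}[x_i^\ell=\pm1\mid W,e]$. For large $N$, with probability at least $1-N^{-k}$ over $W$, $e$ and the algorithm, every estimate has relative error at most $N^{-k}$.*

The hypothesis concerns errors of size $o(1)$ per node, which leave $\log Z$ uncertain by $o(N)$. The conclusion determines $\log Z$ to within $N^{-k}$. State evolution may have other fixed points, and it may jump when a further constant fraction of the nodes is revealed.

For a typical history, put
$$Z_\beta=\int_{\mathcal B}D_\beta,\qquad Y_\beta=Z_\beta/\hat Z.$$
The ratio $Z_1/Z$ is the posterior probability of $\mathcal B$, so by Theorem 3 it suffices to estimate $Y_1$.

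For two configurations, define overlaps $r_p=\langle y_p-m_p,y_p'-m_p\rangle/N$. Given a constant $\delta_0$, call a pair in $\mathcal B\times\mathcal B$ *near* if $|r_p|\le\delta_0$ at all parent ports, and *far* otherwise.

Section 4.1 shows that far pairs are exponentially rare under the posterior. This is the only use of optimality. Section 4.2 bounds the contribution of near pairs to second moments. Section 4.3 computes $Y_\beta$ for small $\beta$, and Section 4.4 extrapolates.

### 4.1 A Large Deviation Bound for Overlaps

**Lemma 5** *Let $\theta'$ be a conditionally independent copy of $\theta$ given $(W,e)$. For every $\delta_0>0$ there is $c_0>0$ such that the probability that the history is typical and $(\theta,\theta')$ is far is at most $e^{-2c_0N}$.*

**Proof:** We first show that, for any set of observed nodes and any $\eta>0$,
$$\mathbf P\big(|\log Z-\mathbf E\log Z|>\eta N\big)\le e^{-c(\eta)N}.\tag{19}$$
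The functions $f_\ell(x|\cdot)*\gamma_\Delta$ have Lipschitz logarithms. So changing $W$ to $W'$ and flipping $j$ observed values changes $\log Z$ by at most $CN\|W-W'\|+C\sqrt{jN}(1+\|W\|)$. Given $\theta$, each matrix can be written
$$W=\frac{zx^T}{N\rho}+W''\Big(I-\big(1-\sqrt{\Delta/\rho}\big)\frac{xx^T}{|x|^2}\Big),$$
where $W''$ has the prior law and is independent of $\theta$. Gaussian concentration controls $\log Z$ given $\theta$.

The conditional mean is $C\sqrt N$-Lipschitz in $\theta$ on $|\theta|\le C\sqrt N$. The nodes are independent, so by McDiarmid's inequality any two sets of probability $e^{-cN}$ are within Hamming distance $C\sqrt c\,N$. Outside an exponentially unlikely set, a small fraction of the nodes carries only a small fraction of $|\theta|^2$. This gives (19).

Now suppose that $|r_p|>\delta_0$ at a parent port on layer $\ell$. Observed nodes contribute nothing to $r_p$, so $\nu_\ell<1$. Let $I$ be a random subset containing a fraction $\epsilon$ of the unobserved nodes of this layer. We have $|\log\mu(x_i)|\le C(1+|\omega_i|+|h_i|)$. By Chebyshev's inequality and the definition of $\mathcal B$, with probability at least $1/2$ over $I$,
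$$\Big|\sum_{i\in I}(x_i-m_i)(x_i'-m_i)\Big|\ge\frac{\epsilon\delta_0N}2,\qquad\log\mu(x_I)\ge-|I|\mathsf h_\ell-o(N).$$

Let $\mu^\pm$ tilt each $x_i$ by $\exp(\pm\eta(x_i'-m_i)(x_i-m_i))$, with $\eta=\delta_0/(8\alpha_\ell)$. By Hoeffding's lemma each normalizer is at most $e^{2\eta^2}$. So for one choice of sign,
$$\log\mu^\pm(x_I)\ge-|I|\mathsf h_\ell+\frac{\epsilon\delta_0^2N}{32\alpha_\ell}-o(N).$$

On the other hand, for small $\epsilon$, optimality and the chain rule give
$$\mathbf E\log\mathbf{Pr}[x_I|W,e]\le-|I|\mathsf h_\ell+\frac{\epsilon\delta_0^2N}{100\alpha_\ell}.$$
This logarithm is a difference of two quantities covered by (19). Outside an exponentially unlikely event, we conclude that $\mu^\pm(x_I)\ge e^{cN}\mathbf{Pr}[x_I|W,e]$. But $\mu^\pm$ is independent of $x$ given $(W,e)$. By Markov's inequality, this last event has probability at most $2e^{-cN}$. □

### 4.2 A Second Moment Bound

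Let $\mathbf Q$ be the law in which $e$ is fixed and $W$ has its prior distribution. Under $\mathbf Q$, the matrices $\tilde W$ are fresh Gaussians given the history. By (16),
$$\mathbf E_{\tilde W}[D_\beta(\theta)D_{\beta'}(\theta')]=D_0(\theta)D_0(\theta')\,\mathcal M_{\beta\beta'}(\theta,\theta'),$$
where each matrix contributes to $\log\mathcal M_u$ the term
$$-\frac n2\log(1-\varrho^2)+\frac{2\varrho\langle\zeta,\zeta'\rangle/(\sigma\sigma')-\varrho^2(|\zeta|^2/\sigma^2+|\zeta'|^2/\sigma'^2)}{2(1-\varrho^2)}.\tag{20}$$
Here $n$ is the rank of $P_V^\perp$, and $\varrho=u\langle P_U^\perp x,P_U^\perp x'\rangle/(N\sigma\sigma')$.

**Lemma 6** *There are constants $\eta_0,\delta_0,\beta_0>0$ such that, for every typical history and all $t,t'$, under $\mu_t\otimes\mu_{t'}$:*

*(a) $\mathbf E[|\mathcal M_u|;\text{ near}]\le C$ for complex $u$ within $3\eta_0$ of $[0,1]$;*

*(b) $\mathbf E[\mathcal M_u;\text{ far}]\le e^{-cN}$ for real $|u|\le\beta_0$.*

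**Proof:** For one matrix, write $r_-$ and $r_+$ for the parent and child overlaps. On $\mathcal B$ we have $P_UW^T(y-\bar y)=T_4-\mathbf E_\mu T_4+O(N^{1/5})=O(N^{1/5})$. With the definition of $\mathcal B$, this gives
$$\langle P_U^\perp x,P_U^\perp x'\rangle=Nr_-+O(N^{2/5}),\qquad\langle\zeta,\zeta'\rangle=\tau^2Nr_++O(N^{2/5}).$$
Also $\sigma^2=\tau+o(1)$ and $|\zeta|^2=N(\tau\alpha_\ell-\tau^2a)+o(N)$.

Put $K_\ell=\alpha_\ell/\tau^2-2a/\tau$, evaluated at $s^*$. Define a symmetric matrix $B_u$ by
$$r^TB_ur=\sum_\ell\big(2u\,r_-r_+-u^2K_\ell\,r_-^2\big).$$
Fix $\eta>0$, and let $u_0$ be the point of $[0,1]$ closest to $u$. If $\eta_0$ and $\delta_0$ are small, expanding (20) shows that near pairs satisfy
$$\log|\mathcal M_u|\le\tfrac N2r^T(B_{u_0}+\eta I)r+O(1).\tag{21}$$
They also satisfy $\log|\mathcal M_u|\le C\delta_0N$.

The vector $Nr$ is a sum of independent, uniformly sub-exponential terms. By Theorem 3, its mean is $\tilde O(R^2)$ and its covariance is $N(\Gamma+o(1))$. Here $\Gamma_{pp'}=\alpha_p\mathbf E\,\mathrm{Cov}_\mu(y_p,y_{p'})^2$ for ports on a common layer, and is zero otherwise.

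At a child port, $\mathbf Ey^2=1/\tau$ implies $\alpha_p\mathbf E\phi_{pp}=-\alpha_p\mathbf Em_p^2=-a$. So $\Gamma$ is $H$ with $K_\ell$ added to the diagonal at child ports. For $0<u\le1$, the inverse $B_u^{-1}$ is $S/u$ with the same additions. Hence
$$B_u^{-1}-\Gamma=S/u-H.\tag{22}$$

By stability, $S-uH$ is nonsingular for all $u\in[0,1]$. Like $S$, it therefore has $L$ positive and $L$ negative eigenvalues. So does $B_u^{-1}$. For $0\le\lambda\le1$, the matrix $B_u^{-1}-\lambda\Gamma$ lies between $B_u^{-1}$ and (22) in the semidefinite order, and so it is nonsingular. Thus all eigenvalues of $\Gamma^{1/2}B_u\Gamma^{1/2}$ are below 1. By compactness we can choose $\eta$ so that
$$B_u+\eta I\preceq(1-\eta)(\Gamma+\eta I)^{-1}\quad\text{for all }u\in[0,1].$$

Let $X=r^T(\Gamma+\eta I)^{-1}r$. Chernoff bounds in finitely many directions give $x_0>0$ such that $\mathbf{Pr}[X>x]\le Ce^{-(1-\eta/2)Nx/2}$ for $x\le x_0$. By (21), near pairs with $X\le x_0$ contribute $O(1)$. The other near pairs contribute at most $Ce^{C\delta_0N-x_0N/4}$, which is bounded for small $\delta_0$. This proves (a).

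Far pairs have probability at most $e^{-c\delta_0^2N}$, and $\mathcal M_u\le e^{C|u|N}$ on $\mathcal B\times\mathcal B$ for $|u|\le1/2$. This proves (b). □

### 4.3 An Algorithm for Damped Networks

**Lemma 7** *If $\beta_0$ is small enough, then for every $k$ and $|\beta|\le\beta_0$ one can estimate $Y_\beta$ in randomized polynomial time so that, under $\mathbf Q$ and given any typical history, the error exceeds $N^{-k}$ with probability at most $N^{-k}$.*

**Proof:** We have $Y_\beta=\int\mathbf E_{\mu_t}[\chi_tD_\beta/D_0]\,\pi(dt)$. Fix $t$. The function $\log(D_\beta/D_0)$ would be quadratic in $\theta$ if $\sigma$ were constant, so we linearize in $\sigma^2$.

Let $\mathcal S_v(\zeta)=\partial_v\log\gamma_v(\zeta)=(|\zeta|^2-nv)/(2v^2)$. Put $\bar\sigma^2=\mathbf E_{\mu_t}\sigma^2$ and $\bar{\mathcal S}=\mathbf E_{\mu_t}\mathcal S_{\bar\sigma^2}(\zeta)$, and define
$$V=\sum_\ell\Big[\log\frac{\gamma_{\bar\sigma_\beta^2}(\zeta-\beta\tilde Wx)}{\gamma_{\bar\sigma^2}(\zeta)}-\beta^2(\sigma^2-\bar\sigma^2)\bar{\mathcal S}\Big].$$
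This is a quadratic in $\theta$. Its Hessian has norm $O(|\beta|)$ when all $\|\tilde W\|\le C$.

By the Hanson–Wright inequality, under $\mu_t$ both $N\sigma^2$ and $|\zeta|^2$ deviate from their means by more than $x$ with probability at most $Ce^{-c\min(x^2/N,\,x)}$. Averaging over $\tilde W$ turns the numerator in $V$ into a centered Gaussian density at $\zeta$ with variance $\bar\sigma^2+\beta^2(\sigma^2-\bar\sigma^2)$. Hence, for small $\beta_0$,
$$\mathbf E_{\tilde W}\mathbf E_{\mu_t}e^V\le\mathbf E_{\mu_t}\exp\sum_\ell\beta^2\Big[(\sigma^2-\bar\sigma^2)(\mathcal S_{\bar\sigma^2}(\zeta)-\bar{\mathcal S})+CN(\sigma^2-\bar\sigma^2)^2\Big]\le C.\tag{23}$$

Now draw $\theta$ from $\mu_t$, and weight the law of $\tilde W$ by $D_\beta/D_0$, which has mean one. Then $\zeta-\beta\tilde Wx$ is Gaussian with mean $(\sigma_\beta^2/\sigma^2)\zeta$ and variance $\sigma_\beta^2(1-\sigma_\beta^2/\sigma^2)$. It follows that $\mathcal S_{\sigma_\beta^2}(\zeta-\beta\tilde Wx)$ has conditional mean $\mathcal S_{\sigma^2}(\zeta)$.

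Fix any $k'$. Except with probability $N^{-k'}$, both of these quantities are $\bar{\mathcal S}+O(\sqrt{N\log N})$, and $\sigma^2-\bar\sigma^2=O(\sqrt{\log N/N})$. Taylor's formula then gives
$$\log(D_\beta/D_0)=V+O(\log N).\tag{24}$$

Next we compute $I_t=\mathbf E_{\mu_t}e^V$ and sample from $e^V\mu_t/I_t$, following [5]. Write $V$ as $\frac12\theta^TA\theta-C|\beta||\theta|^2$ plus an affine function, with $0\preceq A\preceq O(|\beta|)I$. Absorb all but the first term into the product measure. By Definition 1, every linear tilt of the result has covariance at most $CI$.

Introduce a standard Gaussian $G$ through $e^{\theta^TA\theta/2}=\mathbf Ee^{\langle G,A^{1/2}\theta\rangle}$. Given $G$, the nodes are independent. For small $\beta_0$, the marginal log-density of $G$ has Hessian between $-I$ and $-I/2$. Its mode is found by gradient descent. Such a density can be integrated to relative error $\epsilon$, and sampled within total variation $\epsilon$, with failure probability $\epsilon$, in time polynomial in $N$ and $1/\epsilon$ [19].

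Finally, draw $t\sim\pi$ and $\theta\sim e^V\mu_t/I_t$. The quantity $I_t\chi_te^{-V}D_\beta/D_0$ is an unbiased estimate of $Y_\beta$. Cap it at a large power of $N$, chosen so that the cap matters only if (24) fails or $I_t>N^{2k'}$.

The first event contributes an expected bias of at most $N^{C-k'}$. So does the second, by Cauchy–Schwarz, (23), and the bound $\mathbf E_{\tilde W}(\mathbf E_{\mu_t}\chi_tD_\beta/D_0)^2\le N^C$ from Lemma 6. Take $k'$ large, apply Markov's inequality, and average polynomially many capped estimates. □

### 4.4 Extrapolation

**Lemma 8** *Let $\Omega$ be the set of complex numbers within $\eta_0$ of $[0,1]$. For $0<\epsilon<1/2$ one can compute $O(\log(1/\epsilon))$ points $\beta_j\in[0,\beta_0]$ and real weights $c_j$, with $\sum_j|c_j|\le\epsilon^{-C}$, such that every holomorphic $g$ on $\Omega$ satisfies*
$$\Big|g(1)-\sum_jc_jg(\beta_j)\Big|\le\epsilon\sup_\Omega|g|.$$

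**Proof:** Assume $|g|\le1$. The map $\varphi(t)=-\frac{\eta_0}4\log(1-(1-e^{-4/\eta_0})t)$ fixes 0 and 1, and sends a disc of radius greater than 1 into $\Omega$. So the first $n$ Taylor coefficients of $g\circ\varphi$ sum to $g(1)+O(e^{-cn})$.

Interpolate $g\circ\varphi$ at $3n$ equally spaced points of $[0,t_0]$, where $t_0\le1/8$ and $\varphi(t_0)\le\beta_0$. By Hermite's remainder formula, the error on $|t|\le1/8$ is $O((2/7)^{3n})$. The first $n$ coefficients of the interpolant are therefore correct to $O(8^n(2/7)^{3n})$. Their sum is a linear combination of the sampled values, with weights at most $C^n$. Take $n=\lceil C\log(1/\epsilon)\rceil$. □

We now prove Theorem 4.

**Proof:** Take $\eta_0,\delta_0$ from Lemma 6, then $c_0$ from Lemma 5, and then a sufficiently small $\beta_0$. Apply Lemma 8 with $\epsilon$ a large inverse power of $N$. The algorithm runs the procedure of Section 3, estimates $\bar Y=\sum_jc_jY_{\beta_j}$ by Lemma 7, and multiplies by $\hat Z$. It is stopped if it exceeds its time bound.

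Define $\hat{\mathbf E}[X]=\sum_e\mathbf E_{\mathbf Q}[\hat ZX;\text{ typical}]$. Since $\sum_eZ=1$, Theorem 3(c) gives $\hat{\mathbf E}[1]\le N^C$. Also
$$\hat{\mathbf E}[Y_1X]=\mathbf E_{\mathbf P}[(Z_1/Z)X;\text{ typical}].\tag{25}$$
Put
$$g(u)=\hat{\mathbf E}\Big[\hat Z^{-2}\iint_{\rm near}D_0(\theta)D_0(\theta')\mathcal M_u\Big].$$
By Theorem 3(b) and Lemma 6, $g(\beta\beta')$ is holomorphic and bounded by $N^C$ on $\Omega\times\Omega$. Moreover, $\hat{\mathbf E}[Y_\beta Y_{\beta'}]=g(\beta\beta')+O(e^{-cN})$ for $\beta,\beta'\in[0,1]$ with $\beta\beta'\le\beta_0$.

For $\beta=\beta'=1$ we must truncate. Let $\mathcal G$ be the event that far pairs contribute at most a fraction $e^{-c_0N}$ of $Z_1^2$. Then
$$\hat{\mathbf E}[Y_1^2;\mathcal G]\le g(1)+e^{-cN}.\tag{26}$$
Lemma 5 gives $\mathbf E_{\mathbf P}[(Z_1/Z)^2;\mathcal G^c,\text{typical}]\le e^{-c_0N}$. By (16), $Y_\beta\le N^C\exp(C\beta N(1+\max_\ell\|W^\ell\|))$, so $Y_{\beta_j}$ has second moment at most $e^{C\beta_0N}$ under $\mathbf P$. For small $\beta_0$, (25) and Cauchy–Schwarz yield $\hat{\mathbf E}[Y_1Y_{\beta_j};\mathcal G^c]\le e^{-cN}$.

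Expanding the square, and applying Lemma 8 in each variable, we obtain
$$\hat{\mathbf E}(Y_1\mathbf 1_{\mathcal G}-\bar Y)^2\le g(1)-2\sum_jc_jg(\beta_j)+\sum_{i,j}c_ic_jg(\beta_i\beta_j)+e^{-cN}\le N^C\epsilon^2+e^{-cN}.\tag{27}$$

It remains to return to $\mathbf P$. Except with negligible probability, the history is typical, $Z_1/Z\ge1-N^{-2k}$, and $\mathcal G$ holds. By (25) and (26), any event $\mathcal A$ therefore has $\mathbf P(\mathcal A)\le N^C\hat{\mathbf E}[\mathbf 1_{\mathcal A}]^{1/2}$, up to a negligible term. Also $\mathbf P(Z<N^{-k'}\hat Z,\text{ typical})\le N^{-k'}\hat{\mathbf E}[1]$ for every $k'$. The exponents $C$ do not depend on $\epsilon$. So (27) and Lemma 7, with large enough accuracy parameters, give the claim for $Z$.

For posterior probabilities, add node $i$ to the evidence, which leaves the pattern unchanged, and take a ratio. We must check that both values of $x_i$ are covered. Given $W$ and all other nodes, the log-odds of $x_i$ is bounded by a constant times
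$$1+|(W^\ell x^{\ell-1})_i|+|W^{\ell+1}_{\cdot i}|^2+|\langle W_{\cdot i}^{\ell+1},z^{\ell+1}-W^{\ell+1}x^\ell\rangle|.$$
It exceeds $\frac12\log N$ in size with negligible probability. Hence, except with negligible probability, both values have posterior probability at least $1/N$. The failure probability for a prescribed value is then at most $N$ times that for the true value. Increasing $k$ and taking a union bound over nodes completes the proof. □

## 5 Some Illustrations

Optimality can often be verified from state evolution alone. The argument is a version of the area theorem of coding theory [21].

**Theorem 9** *If a continuous, coordinatewise nondecreasing path of stable patterns joins $\nu$ to $\mathbf 1$, then message passing is optimal at $\nu$.*

**Proof:** Near a stable $\nu$, the map for $\nu'$ sends $s^*(\nu)+C|\nu'-\nu|v$ below itself, so this vector bounds $s^*(\nu')$. Any limit of fixed points is a fixed point, so $s^*$ is continuous at $\nu$. It follows that the stable patterns form an open set, on which $s^*$ is locally Lipschitz.

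By (3), the expression for $\Phi$ in (4) is stationary in $s$ at $s^*$. Hence $\partial\Phi/\partial\nu_\ell=-\alpha_\ell\mathsf h_\ell$. At the pattern $\mathbf 1$ we have $q_\ell=\alpha_{\ell-1}$, which gives $N\Phi(\mathbf 1)=-\mathrm{Ent}(x|W)$.

At every stable pattern, Theorem 3 has two consequences. Using $\mu$ as a predictor shows that an unobserved node has conditional entropy at most $\mathsf h_\ell+o(1)$ when $\nu_\ell<1$. Part (c), Markov's inequality and (19) give $\mathbf E\log Z\ge N\Phi-o(N)$.

Fix $\ell$ with $\nu_\ell<1$. For small $\epsilon$, choose a monotone polygonal path of stable patterns from $\nu^\epsilon$ to $\mathbf 1$ that begins with a short segment in direction $\ell$. Reveal the nodes one at a time along it. Their conditional entropies sum to
$$\mathrm{Ent}(x|W)+\mathbf E\log\mathbf{Pr}[e^\epsilon|W]\ \ge\ N\big(\Phi(\nu^\epsilon)-\Phi(\mathbf 1)\big)-o(N)=N\int\sum_j\alpha_j\mathsf h_j\,d\nu_j-o(N).$$
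So the upper bounds on the individual terms are tight on average, on every segment. On the first segment, the first term is the largest. Letting the segment length and $\epsilon$ tend to zero proves the claim. □

**Corollary 10** *The conclusion of Theorem 4 holds in each of the following cases.*

*(a) Any random layered network, and any pattern with $\max_\ell\nu_\ell\le c$, where $c>0$ depends on the network but not on $N$.*

*(b) Networks of any depth with $\alpha_\ell=1$ and sigmoid transfer functions $f_\ell(z)=1/(1+e^{-gz-b_\ell})$ with $g^2<2$, and any pattern.*

**Proof:** (a) Consider the path $(1,\dots,1,t,0,\dots,0)$, with $t$ in position $j$, which reveals the layers in causal order. At the least fixed point, $a_\ell=0$ for $\ell>j$. The nonzero entries of $J$ are as follows.

- For $\ell\le j$, $q_\ell$ depends on nothing, and $a_\ell$ depends only on $q_\ell$ and $a_{\ell+1}$.
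- For $\ell>j$, $a_\ell$ depends only on $a_{\ell+1}$, and $q_\ell$ depends only on $q_{\ell-1}$ and $a_\ell$.

There is no cycle, so $J$ is nilpotent. By openness, the coordinatewise maximum of this path and a small $\nu$ is a stable path.

(b) Let $l_x(\omega)$ be the logarithm of the Gaussian-smoothed $f_\ell(x|\cdot)$. Smoothing preserves the bounds $-g^2/4\le l_x''\le0$ and $|l_1'-l_{-1}'|\le|g|$. Hence $|\phi_{\omega\omega}|\le g^2/4$, $|\phi_{\omega h}|\le|g|/2$ and $\phi_{hh}\le1$. For $g\ne0$, let $v$ be 1 on the clocks $q_\ell$ and $g^2/4$ on the clocks $a_\ell$. Then $Jv\le(g^2/2)v$, so every pattern is stable. For $g=0$ we have $J^2=0$. □

In case (a) the weights may be arbitrarily strong, while rejection sampling from the network would take exponential time.

## 6 Discussion

With weights of order $1/N$, averaging makes each weighted sum nearly deterministic [14]. With weights of order $1/\sqrt N$, a weaker form of averaging survives. Under the hypotheses of Theorem 4, $O(\log N)$ products with the weight matrices determine the probability of the evidence up to a polynomial factor. The remaining factor can be recovered from weakly coupled networks.

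The optimality hypothesis is probably necessary. If it fails at a stable pattern, accurate posteriors at nearby patterns would predict strictly better than message passing. It is widely conjectured that no efficient algorithm does so in noisy Gaussian models of this kind; see [3], and [10] for low-degree evidence in the spiked Wigner model. We have not proved such hardness.

The results have other limits. They concern Gaussian weights, $\pm1$ nodes and evidence drawn from the model. They need $\Delta>0$, so the noiseless sigmoid network is not covered. They exclude unstable patterns, which include transition points and symmetric networks that would need a spectral initialization. The algorithm computes probabilities but does not produce posterior samples. Finally, the exponent of the running time is large and depends on the network, so the theorem establishes tractability without yet giving a practical method.
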